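\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Nonconvexity Has a Polynomial Price in Federated Learning with Concentrated Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) with differential privacy is mostly used to train nonconvex models, yet its optimal accuracy is understood mainly for convex losses. For $m$ records, $d$ parameters and $\rho$-zero-concentrated differential privacy (zCDP), let $\sigma=\sqrt d/(m\sqrt\rho)$. The gradient of a smooth convex loss can be made as small as $\sigma$, up to logarithms. For nonconvex losses in high dimension, the best known guarantee is $\sigma^{2/3}$, while the best known lower bound for unrestricted algorithms is the convex one. In this paper, we prove that the convex rate is unattainable. On some Lipschitz and smooth loss, every $\rho$-zCDP algorithm has expected gradient norm at least $\sigma\min\{d,1/\sigma\}^{c}$, where $c>0$ is an absolute constant. This determines the price of nonconvexity up to the value of $c$. The bound holds at polynomial sample sizes, even for a trusted server that sees all the data, has unlimited computing power, and releases only the final model. We first prove it for fixed impact factors, and then extend it to personalized and adaptively chosen ones.
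\end{abstract}

\section{Introduction}
Federated learning (FL) trains one model on data held by many clients~\cite{mcmahan}. Since a model can reveal the records it was trained on, FL is commonly combined with differential privacy (DP)~\cite{dwork}. Deployed systems often state their guarantee in terms of zero-concentrated DP (zCDP), the notion that describes repeated use of Gaussian noise~\cite{bun,gboard}.

A central task is to find out how much accuracy this protection costs. Wei \emph{et al.}~\cite{wei} analyzed noisy averaging of local models. Talaei and Izadi~\cite{talaei} allowed the server to give the clients unequal and time-varying weights, called impact factors. Both works analyze a particular algorithm under a convexity assumption, and both test it on neural networks. For convex losses, the optimal rates are known with a trusted server~\cite{bst,arora} and without one~\cite{lr,gao}. It is natural to ask whether a better noise schedule, better impact factors, or an entirely different algorithm could carry these rates over to nonconvex models.

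For nonconvex losses, accuracy is measured by the gradient norm. Let $\sigma=\sqrt d/(m\sqrt\rho)$ be the error of privately releasing one gradient; for $(\epsilon,\delta)$-DP, read $\epsilon/\sqrt{\log(1/\delta)}$ in place of $\sqrt\rho$. Arora \emph{et al.}~\cite{arora} showed that the convex rate is $\sigma$ up to logarithms. They and Tran and Cutkosky~\cite{tran} obtained $\sigma^{2/3}$ without convexity. The same exponent appears in federated settings~\cite{lgr,murata} and in recent work on robust objectives~\cite{xu}. Lowy, Ullman and Wright~\cite{luw} obtained $\sigma d^{1/6}$ in exponential time when a near-minimizer lies in a known set of constant diameter. They describe the optimal rate as a fundamental open problem. To the best of our knowledge, no published lower bound for unrestricted algorithms exceeds $\sigma$, under either privacy notion.

Lower bounds in nonconvex optimization usually hide a long path from an algorithm that makes few oracle calls~\cite{carmon,arjevani}. This does not suffice here. A trusted server can follow the path in secret and publish only its end point, so it does not pay for the intermediate steps. We must therefore force a single vector in $\R^d$ to reveal much more than one noisy gradient does.

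The contributions of this paper are the following.
\begin{itemize}
\item We construct a smooth loss whose approximate stationary points contain many short checksums. Together, these checksums expose one small group of records to anyone who knows the other records.
\item We prove that every zCDP algorithm has gradient norm at least $\sigma\min\{d,1/\sigma\}^c$ on some dataset (Theorem~\ref{main}). In particular, the error is at least $\sigma^{1-c}$ whenever $d\ge1/\sigma$.
\item We conclude, using known algorithmic techniques, that the optimal error is $\sigma\min\{d,1/\sigma\}^{\Theta(1)}$ (Theorem~\ref{upper}).
\item We extend the lower bound to personalized impact factors and budgets, and to impact factors chosen from the data (Theorem~\ref{adaptive}).
\end{itemize}
The result has two limits. Our constant $c$ is very small, so we do not decide whether the exponent $2/3$ is optimal. Also, the lower bound does not cover algorithms that are only $(\epsilon,\delta)$-DP for a single inverse-polynomial $\delta$.

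Section II gives the definitions, and Section III constructs the hard loss. Section IV proves the bounds for fixed impact factors. Section V treats personalized and adaptive ones, and Section VI concludes.

\section{Preliminaries}

\subsection{Federated Learning}
There are $N$ clients. Client $i$ holds a dataset $\mathcal D_i$ of $m_i$ records, and $m=\sum_im_i$. We identify a record with its loss function $\ell:\R^d\to\R$. For impact factors $p_i\ge0$ summing to one, the global loss is
\begin{equation}
L(x)=\sum_{i=1}^N\frac{p_i}{m_i}\sum_{\ell\in\mathcal D_i}\ell(x).
\end{equation}
Until Section V we take $p_i=m_i/m$, so $L$ is the average of all records. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

\begin{assumption}\label{ass}
Every record is $1$-Lipschitz and $1$-smooth. Accuracy is required only on datasets with $L(0)-\inf L\le1$.
\end{assumption}

\subsection{Differential Privacy}
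\begin{definition}[zCDP~\cite{bun}]
An algorithm $\mathcal A$ is $\rho$-zCDP if $D_\alpha(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le\alpha\rho$ for all $\alpha>1$ and all datasets that differ in one record. Here $D_\alpha$ is the R\'enyi divergence.
\end{definition}

We use four facts from~\cite{bun}. Budgets add under adaptive composition. An $\epsilon$-DP algorithm is $\epsilon^2/2$-zCDP. Adding $\mathcal N(0,s^2I_d/d)$, which we call noise of size $s$, to a vector of sensitivity $S$ is $dS^2/(2s^2)$-zCDP. Finally, if two datasets differ in $b$ records, then
\begin{equation}\label{group}
\mathrm{KL}(\mathcal A(\mathcal D)\|\mathcal A(\mathcal D'))\le b^2\rho .
\end{equation}
Throughout, $0<\rho\le1$ and
\begin{equation}
\sigma=\frac{\sqrt d}{m\sqrt\rho},\qquad \zeta=\min\{d,1/\sigma\}.
\end{equation}

\section{A Hard Problem for Private Federated Learning}

\subsection{Threat Model and Design Goals}
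The server is trusted, receives every record in full, and has unlimited computing power. Only its final output must be private. By post-processing, a lower bound in this model also applies when the uploads and broadcasts must be private.

Our loss contains $T$ independent instances. Each consists of $n$ private symbols, and each symbol carries a payload of $K$ bits. The model has a clock, one large workspace, and $T$ small memory cells. When the clock points at an instance, the loss draws the workspace toward its symbols. Sums of $\kappa$ payloads at a time are then written into the corresponding cell. Such a sum needs about $\kappa$ times less space than its terms, but reveals any one term to an observer who knows the others.

Three difficulties arise. First, an approximate stationary point may contain many wrong symbols, which would spoil almost every sum. We let the records detect wrong symbols through a random conflict graph. Second, the records must check the cells without having large gradients. We achieve this by folding the sums into a bounded set. Third, there must be no stationary point with incorrect memory, not even a saddle. We use a cyclic clock, along which the loss decreases whenever many cells are incorrect. Discrete computations have been embedded in smooth landscapes before, to prove query and computational lower bounds~\cite{vavasis,hy}.

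Let $\kappa$ be a sufficiently large integer. All constants, including those in $O(\cdot)$, are absolute, and $o(1)$ refers to $\kappa\to\infty$. Set
\begin{equation}\label{par}
\begin{gathered}
n=\kappa^{80},\quad \eta=\kappa^{-13},\quad K=\eta n,\quad G=n/\kappa,\\
T=\kappa^{14},\quad \Lambda=\kappa^{12},\quad \theta=\kappa^{-1/4}.
\end{gathered}
\end{equation}
Indices $i\in[n]$ are called \emph{slots}, and $\av{\cdot}$ denotes the average over slots. The slots are divided into $G$ groups of size $\kappa$. For a vector $a$, we write $|a|$ for the root mean square of its coordinates.

\subsection{The Private Symbols}
Each slot has its own copy of the alphabet $[2^K]\times[2^{n-1}]$. The first component of a symbol is its \emph{payload}. To draw an \emph{instance}, choose a uniform true symbol $z_i$ for each slot, independently. For each unordered pair of symbols $z,z'$ in different slots, draw an independent fair bit $E(z,z')$. Then set $E(z_i,z_{i'})=0$ for all pairs of true symbols. Two symbols \emph{conflict} if their bit is $1$. The true symbols thus form a planted clique of compatible symbols, of about the size at which greedy clique search stops~\cite{gm}.

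A symbol that is not true is \emph{false}. A false symbol is \emph{plausible} if it conflicts with at most $\eta^2n$ true symbols. The next lemma shows that many plausible false symbols must conflict with each other.

\begin{lemma}[Conflicts among false symbols]\label{conf}
With probability at least $1-e^{-K}$, the instance is \emph{good} in the following sense. For any plausible false symbols $(z_i')_{i\in J}$ in distinct slots, and any weights $w_i\in[0,1]$ with sum $W$,
\begin{equation}\label{dense}
\sum_{i\ne i'\in J}w_iw_{i'}E(z_i',z_{i'}')\ge\tfrac14W(W-40K).
\end{equation}
\end{lemma}
\begin{proof}
Let $r=40K$. A given false symbol is plausible with probability at most $2^{1-n}(e/\eta^2)^{\eta^2n}\le2^{1-n+K}$. Fix $r$ false symbols in distinct slots. Their plausibility events and their mutual conflict bits are independent. By Hoeffding's inequality, fewer than a quarter of their pairs conflict with probability at most $e^{-r(r-1)/16}$. There are at most $(n2^{K+n-1})^r$ choices of these symbols. Hence, except with probability
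\[
\big(n\,4^Ke^{-(r-1)/16}\big)^r\le e^{-K},
\]
any $r$ plausible false symbols in distinct slots have conflict density at least $1/4$. By averaging, the same holds for larger sets. So every such set $I$, of any size, has at least $|I|(|I|-r)/4$ ordered conflicting pairs. Put each $i\in J$ into $I$ independently with probability $w_i$, take expectations, and apply Jensen's inequality.
\end{proof}

Despite these constraints, the other symbols do not determine a payload.

\begin{lemma}[Unpredictability]\label{guess}
Given $E$ and $(z_{i'})_{i'\ne i}$, the payload of $z_i$ can be guessed with probability at most $2^{(1-K)/2}$.
\end{lemma}
\begin{proof}
Fix the other true symbols. Let $\mathbb P_0$ be the law of $E$ when only the pairs among them are set to zero. Let $N_h$ count the symbols of slot $i$ that have payload $h$ and conflict with none of them. The joint probability of payload $h$ and graph $E$ is $2^{-K}N_h\mathbb P_0(E)$. Under $\mathbb P_0$, each $N_h$ is binomial with mean one, so $\Ex_0N_h^2\le2$. The best success probability is therefore $2^{-K}\Ex_0\max_hN_h\le2^{-K}\sqrt{2\cdot2^K}$.
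\end{proof}

\subsection{The Workspace and the Checksums}
By the Gilbert--Varshamov bound, we can assign codewords $u(z)\in\{\pm1\}^{12n}$ to the symbols of a slot so that distinct symbols satisfy $|u(z)-u(z')|\ge1$. Likewise, choose $v(z)\in\{\pm1\}^{6K}$, depending only on the payload, so that distinct payloads satisfy $|v(z)-v(z')|\ge1$.

For each slot, the workspace has a vector $a_i\in[-1,1]^{12n}$ and a switch $\mu_i\in[0,1]$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Put
\begin{equation}
\chi_i=\sum_z\chi(|a_i-u(z)|),\qquad w_i=\mu_i\chi_i .
\end{equation}
The terms of this sum have disjoint supports. If $\chi_i>0$, let $\hat z_i$ be the symbol of the nonzero term. We then call the slot \emph{correct} if $\hat z_i=z_i$, and \emph{wrong} otherwise. Expressions involving $\hat z_i$ will always be multiplied by $w_i$. They are read as zero when $\chi_i=0$, and are therefore smooth. Define the nonnegative functions
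\begin{align}
A&=\tfrac12\av{|a_i-u(z_i)|^2},\nonumber\\
P&=n^{-2}\textstyle\sum_{i\ne i'}w_iE(\hat z_i,z_{i'}),\nonumber\\
Q&=n^{-2}\textstyle\sum_{i\ne i'}w_iw_{i'}E(\hat z_i,\hat z_{i'}),\nonumber\\
R&=\eta^{-2}(P+Q),\qquad \Delta=(0.999-\av{2w_i-\mu_i})_+,\nonumber\\
U&=4R+\tfrac12\Delta^2.
\end{align}
The term $A$ draws the workspace toward the true symbols, $R$ penalizes conflicts, and $\Delta$ asks that almost all slots be switched on. Note that $\Delta\le2$.

A \emph{label} $y$ consists of a number $w_i$ for each slot and a vector $s_g\in\R^{6K}$ for each group. Labels form a space of dimension $k=n+6KG$, with the Euclidean norm
\begin{equation}
\|y\|=\kappa^8\Big(\frac1G\sum_g\Big[|s_g|^2+\sum_{i\in g}w_i^2\Big]\Big)^{1/2}.
\end{equation}
The label $Y$ of the workspace consists of its weights $w_i$ and the checksums $s_g=\sum_{i\in g}w_iv(\hat z_i)$. For fixed $\hat z$, it is linear in $w$, and
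\begin{equation}\label{Ylip}
\|Y\|\le2\kappa^9\av{w_i^2}^{1/2}.
\end{equation}
For any label and any slot $i$ in group $g$, define the \emph{mismatch}
\begin{equation}\label{mis}
\psi_i(y)=\min\Big\{1,\,2|1-w_i|+10\Big|s_g-\sum_{i'\in g}w_{i'}v(z_{i'})\Big|\Big\}.
\end{equation}
By Cauchy--Schwarz, $\psi_i$ is $O(\sqrt n/\kappa^8)$-Lipschitz, while the average $\av{\psi_i}$ is $O(1)$-Lipschitz.

We fold the labels into a bounded set using random Fourier features~\cite{rr}.

\begin{lemma}[Folding]\label{fold}
Let $B\ge2$. For some $q=O(k\log B)$, there are maps $\Phi:\R^k\to[-1,1]^q$, $t:\R^q\to[0,1]$ and $\hat y:\R^q\to\R^k$ with the following properties, where $\R^q$ has the norm $|\cdot|$. The map $\Phi$ is smooth and $3$-Lipschitz, with second derivative $O(q)$. For every $\beta$-Lipschitz $\psi:\R^k\to[0,1]$, the function
\begin{equation}\label{ext}
\tilde\psi(x)=1-t(x)\big(1-\psi(\hat y(x))\big)
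\end{equation}
is $O(1+\beta)$-Lipschitz, and $\tilde\psi(\Phi(y))=\psi(y)$ for $\|y\|\le B$.
\end{lemma}
\begin{proof}
Let $\Gamma$ be a $(q/2)\times k$ standard Gaussian matrix, and let $\Phi(y)=(\cos\Gamma y,\sin\Gamma y)$ coordinatewise. With probability at least $0.9$ we have $\|\Gamma\|\le3\sqrt{q/2}$, which gives both derivative bounds.

The function $\varphi(\delta)=|\Phi(y+\delta)-\Phi(y)|$ does not depend on $y$, and is subadditive. Its square is an average of $q/2$ independent variables in $[0,2]$ with mean $1-e^{-\|\delta\|^2/2}$. This mean exceeds $0.39$ when $\|\delta\|\ge1$. The set $1\le\|\delta\|\le2B$ has a $1/12$-net of size at most $(50B)^k$. For suitable $q=O(k\log B)$, Hoeffding's inequality gives $\varphi\ge1/2$ on the net with probability at least $0.9$. Fix $\Gamma$ satisfying both events. Then $\varphi\ge1/4$ on the whole set. For $0<\|\delta\|<1$, use $\varphi(\delta)\ge\varphi(j\delta)/j$ with $j=\lceil1/\|\delta\|\rceil$. We obtain
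\begin{equation}\label{lowphi}
\varphi(\delta)\ge\tfrac18\min\{1,\|\delta\|\}\quad\text{for }\|\delta\|\le2B .
\end{equation}

Consider the Euclidean cone over $\R^k$. Its points are pairs $(r,y)$ with $r\ge0$, and its squared distance is
\[
r^2+r'^2-2rr'\cos\min\{\pi,\|y-y'\|\}.
\]
The cone over a complete CAT(1) space, such as $\R^k$, is a complete CAT(0) space~\cite[I.5.9 and II.3.14]{bh}. A Lipschitz map from a subset of a Euclidean space to a complete CAT(0) space extends to the whole space with the same constant~\cite{ls}. By \eqref{lowphi}, the map $\Phi(y)\mapsto(1,y)$, $\|y\|\le B$, is $16$-Lipschitz. Write its extension as $x\mapsto(r(x),\hat y(x))$, with $\hat y=0$ at the apex, and set $t=\min\{r,1\}$.

For two points with radii $r\le r'$, the cone distance is at least $r'-r$ and at least $\frac2\pi r\min\{\pi,\|y-y'\|\}$. The corresponding values of \eqref{ext} differ by at most $r'-r+r\min\{1,\beta\|y-y'\|\}$. This proves the Lipschitz bound.
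\end{proof}

Apply Lemma~\ref{fold} to the label space with $B=2\kappa^9$. With $Z\sim\mathcal N(0,I_q)$, put
\begin{equation}
\Psi_g(x)=\frac1\kappa\sum_{i\in g}\Ex\,\tilde\psi_i(x+\theta Z),\qquad \Psi=\frac1G\sum_g\Psi_g .
\end{equation}
Each $\Psi_g$ is $O(\sqrt n/\kappa^8)$-Lipschitz. The operation \eqref{ext} commutes with averaging. Hence $\av{\tilde\psi_i}$ and $\Psi$ are $O(1)$-Lipschitz, and
\begin{equation}\label{moll}
\Psi=\av{\tilde\psi_i}+O(\theta).
\end{equation}

\subsection{The Loss Function}
Draw $T$ independent instances, and mark the functions of instance $j$ by a superscript. They share one workspace. The model also has a clock $s\in\R$ and cells $x_1,\dots,x_T\in[-1,1]^q$. A model $X$ thus ranges over a product of intervals $\mathcal K$, with the Euclidean norm
\[
\|X\|^2=s^2+\av{|a_i|^2+\mu_i^2}+\textstyle\sum_j|x_j|^2 .
\]
By \eqref{par}, its dimension $d_0$ satisfies
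\begin{equation}\label{dim}
n^2\le d_0=O(n^2\log\kappa),\qquad\text{whereas}\qquad nTK=\kappa n^2 .
\end{equation}
So there are many more payload bits than model parameters.

Fix a smooth nondecreasing function $\varsigma$ that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and has slope at most $2$. For $s-j\in[0,T]$ and $l=1,2,3$, let
\begin{align*}
\tau_l^j(s)&=\big[\varsigma(7(s-j)-l+1)\,\varsigma(8-l-7(s-j))\big]^{400},\\
\omega^j(s)&=\varsigma(7(s-j)-3)+(1-(s-j))/T .
\end{align*}
These extend to smooth functions of period $T$, with $0\le\omega^j\le2$. Divide $[j,j+1]$ into seven equal \emph{phases}. In phases $1$, $2$ and $3$, the functions $\tau_1^j$, $\tau_2^j$ and $\tau_3^j$ rise in turn from $0$ to $1$. In phases $5$, $6$ and $7$, they fall in reverse order, and they vanish for the rest of the period. The slope of $\omega^j$ is $-1/T$, except in phase $4$, where it is at most $14-1/T$. The loss is
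\begin{multline}\label{F}
F(X)=\sum_{j=1}^T\Big[\tau_1^jA^j+\tau_2^j\Lambda U^j\\
+\tau_3^j\kappa|x_j-\Phi(Y)|^2+\omega^j\Psi^j(x_j)\Big].
\end{multline}

\section{Convergence Limits with Fixed Impact Factors}
Call a point of $\mathcal K$ \emph{$\theta$-stationary} for a function if the derivative in every feasible direction $\dot X$ is at least $-\theta\|\dot X\|$. We first show that a stationary workspace is accurate, even when the memory exerts a force on it. Let $\phi=\av{w_i\mathbf 1\{i\text{ is wrong}\}}$.

\begin{lemma}[Accuracy of the workspace]\label{work}
For a good instance, $\phi\le40\eta+R$ everywhere. Let $0\le\gamma\le\Lambda$, and let $(a,\mu)$ be $\theta$-stationary for $A+\gamma U+\Xi(Y)$, where $\Xi$ is smooth and $\|\nabla\Xi(Y)\|\le\nu/(2\kappa^9)$. Then $\gamma R$, $\gamma\Delta$ and $\gamma U$ are all $O(\theta+\nu)$.
\end{lemma}
\begin{proof}
Wrong slots whose symbols are not plausible contribute at most $P/\eta^2$ to $\phi$. If the other wrong slots have total weight $W$, then \eqref{dense} gives $W\le40K+nQ/(10\eta)$. This proves the first claim.

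\emph{Conflicts.} Move with $\dot\mu_i=-\mu_i$ on the wrong slots. Every nonzero term of $P$ and $Q$ contains the weight of a wrong slot, so $\dot R\le-R$. Since $2w_i-\mu_i\le w_i$, the derivative of $\Delta^2/2$ is at most $2\phi$. By \eqref{Ylip}, the derivative of $\Xi(Y)$ is at most $\nu$. Thus
\[
-\theta\le-4\gamma R+2\gamma(40\eta+R)+\nu .
\]
As $\gamma\eta\le1/\kappa\le\theta$, we get
\begin{equation}\label{Rsmall}
\gamma R\le41(\theta+\nu).
\end{equation}

\emph{Regular slots.} Let $\lambda=\gamma\Delta$. Suppose, for a contradiction, that $\lambda>C_0(\theta+\nu)$ for a large constant $C_0$. Holding $\hat z$ fixed, define $\xi_i=n\,\partial\Xi(Y)/\partial w_i$ and $c_i=4\gamma n\,\partial R/\partial w_i$, that is,
\begin{equation}\label{ci}
c_i=\frac{4\gamma}{\eta^2n}\sum_{i'\ne i}\big[E(\hat z_i,z_{i'})+2w_{i'}E(\hat z_i,\hat z_{i'})\big].
\end{equation}
Set $c_i=\xi_i=0$ when $\chi_i=0$; the derivatives of $\chi_i$ also vanish there. By \eqref{Ylip}, $\av{\xi_i^2}\le\nu^2$. Multiplied by $n$, the derivatives of the objective along $\dot\mu_i=1$ and along $\dot a_i=u(z_i)-a_i$ are, respectively,
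\begin{gather}
\lambda+\chi_i(c_i+\xi_i-2\lambda),\label{dmu}\\
-|\dot a_i|^2+\mu_i(c_i+\xi_i-2\lambda)\dot\chi_i,\qquad|\dot\chi_i|=O(|\dot a_i|).\label{da}
\end{gather}
Let $e_i\ge0$ be $n$ times the largest rate of decrease over feasible directions in slot $i$ with $|\dot a_i|^2+\dot\mu_i^2\le1$. Combining these directions with coefficients $e_i$ shows that $\av{e_i^2}\le\theta^2$.

Call a slot \emph{regular} if $e_i\le\min\{1/8,\lambda/4\}$, $|\xi_i|\le\lambda/4$, and, in case the slot is correct, $c_i\le\lambda/4$. True symbols do not conflict, so
\[
\av{c_i\mathbf 1\{i\text{ is correct}\}}\le8\gamma\eta^{-2}P\le8\gamma R .
\]
By \eqref{Rsmall} and Markov's inequality, the fraction of irregular slots is $O(1/C_0+\theta^2)$.

If a regular slot has $\mu_i=0$, then \eqref{da} gives $|a_i-u(z_i)|\le1/8$, so it is correct. If it has $\mu_i>0$, then \eqref{dmu} is at most $\lambda/4$, which implies
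\begin{equation}\label{on}
\chi_i\ge\tfrac13,\qquad c_i\le\tfrac32\lambda\le3\gamma,\qquad|c_i+\xi_i-2\lambda|\le3\lambda .
\end{equation}
In particular, every regular slot is correct or wrong.

\emph{Few regular slots are wrong.} Let $J$ be the set of regular wrong slots, and let $W=\sum_{i\in J}w_i$. These slots satisfy \eqref{on}. By \eqref{ci}, their symbols are plausible and $\sum_{i'\ne i}w_{i'}E(\hat z_i,\hat z_{i'})\le\eta^2n$. So \eqref{dense} gives $W(W-40K)/4\le\eta^2nW$, and $W\le41\eta n$. For $i\in J$ we have $|a_i-u(z_i)|\ge3/4$. Since \eqref{da} is at least $-|\dot a_i|/8$, the product $\lambda\mu_i$ is bounded below by a positive constant. Also $\mu_i\le3w_i$. Therefore
\[
|J|=O(\lambda W)=O(\Lambda\eta n)=O(n/\kappa).
\]

\emph{Regular correct slots are switched on.} In such a slot, $c_i+\xi_i-2\lambda\le-3\lambda/2$, and $\dot\chi_i\ge0$ in \eqref{da}. Hence $|a_i-u(z_i)|\le1/8$ and $\chi_i=1$. Then \eqref{dmu} is at most $-\lambda/2<-e_i$, which forces $\mu_i=1$.

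For large $C_0$ and $\kappa$, all but a $10^{-4}$ fraction of the slots therefore have $w_i=\mu_i=1$. Then $\Delta=0$, contradicting $\lambda>0$. So $\gamma\Delta=O(\theta+\nu)$, and the bound on $\gamma U$ follows from $\Delta\le2$.
\end{proof}

Next, we show that stationarity in the clock makes the entire memory accurate.

\begin{lemma}[Accuracy of the memory]\label{mem}
If all $T$ instances are good and $X$ is $\theta$-stationary for $F$, then $\tilde\psi_i^j(x_j)<1$ for at least $90\%$ of the pairs $(i,j)$.
\end{lemma}
\begin{proof}
Suppose that $s\in[j,j+1]$ modulo $T$. Let $V_1=A^j$, $V_2=\Lambda U^j$ and $V_3=\kappa|x_j-\Phi(Y)|^2$. These are nonnegative and $O(\kappa^{38})$. The inequality $\partial_sF\ge-\theta$ gives
\begin{equation}\label{clock}
\frac1T\sum_{j'}\Psi^{j'}(x_{j'})\le\theta+\sum_{l=1}^3\dot\tau_l^jV_l+14\,\Psi^j(x_j)\mathbf 1\{\text{phase }4\}.
\end{equation}

The derivative $\dot\tau_l^j$ is positive only in phase $l$. We claim that $\tau_l^jV_l=O(\theta)$ in that phase. In phase $1$, this follows from the direction $\dot a_i=u(z_i^j)-a_i$ for all $i$. In phase $2$, it is Lemma~\ref{work} with $\gamma=\tau_2^j\Lambda$ and $\nu=0$. In any phase, the direction $\dot x_j=\Phi(Y)-x_j$ gives
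\begin{equation}\label{copy}
2\tau_3^j\kappa|x_j-\Phi(Y)|\le\theta+O(\omega^j).
\end{equation}
In phase $3$ we have $\omega^j\le1/T$, which completes the claim. Now $\dot\tau_l^j=O((\tau_l^j)^{399/400})$, so
\[
\dot\tau_l^jV_l\le O\big(\theta^{399/400}\kappa^{38/400}\big)=o(1).
\]

In phase $4$, all three functions $\tau_l^j$ equal $1$. Apply Lemma~\ref{work} with $\gamma=\Lambda$, $\Xi(y)=\kappa|x_j-\Phi(y)|^2$ and $\nu=O(\kappa^{10})$. It shows that $R$, $\Delta$ and $\phi$ are $O(\kappa^{-2})$. Hence $\av{1-w_i}\le0.001+o(1)$. The checksum error in \eqref{mis}, averaged over groups, is at most $2\kappa\phi=o(1)$. Thus $\av{\psi_i^j(Y)}\le0.002+o(1)$. By \eqref{copy}, $|x_j-\Phi(Y)|=O(1/\kappa)$. Lemma~\ref{fold} and \eqref{moll} then give $\Psi^j(x_j)\le0.002+o(1)$.

In every phase, the right side of \eqref{clock} is at most $0.028+o(1)$. By \eqref{moll}, the average of $\tilde\psi_i^{j'}(x_{j'})$ over all pairs is below $0.1$, and the lemma follows.
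\end{proof}

We now remove the constraints and divide the loss among records.

\begin{lemma}[Splitting the loss]\label{split}
There are constants $C_1,C_2\ge1$ such that, with $H=\kappa^{C_2}\ge d_0$, there is a function
\[
\widehat F=f_0+\sum_{i=1}^nf_i+\sum_{g=1}^Gf_g'
\]
on $\R^{d_0}$ with the following properties.
\begin{enumerate}
\item Besides the conflict graphs, $f_i$ depends only on the true symbols of slot $i$, and $f_g'$ only on those of group $g$. The piece $f_0$ depends only on the graphs.
\item Each $f_i$ with $i\ge1$ and each $f_g'$ is $C_1/\sqrt n$-Lipschitz.
\item All pieces are $H$-Lipschitz and $H$-smooth, and $\widehat F(0)-\inf\widehat F\le H$.
\item If $\|\nabla\widehat F(X)\|\le\theta/2$, then the projection of $X$ onto $\mathcal K$ is $\theta$-stationary for $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
The formula \eqref{F} makes sense on all of $\R^{d_0}$. Take
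\begin{align*}
f_i&=\sum_j\Big[\frac{\tau_1^j}{2n}|a_i-u(z_i^j)|^2+\frac{4\Lambda\tau_2^j}{\eta^2n^2}\sum_{i'\ne i}w_{i'}E^j(\hat z_{i'},z_i^j)\Big],\\
f_g'&=\frac1G\sum_j\omega^j\Psi_g^j(x_j),
\end{align*}
and let $f_0$ contain the remaining terms. Compose all pieces, in each coordinate other than $s$, with a smooth $1$-Lipschitz map $\R\to[-3,3]$ that is the identity on $[-2,2]$. Their sum, which we still call $F$, is unchanged near $\mathcal K$.

At most one $j$ contributes to $f_i$ at any point, and $|\dot a_i|\le\sqrt n\|\dot X\|$. So its Lipschitz constant is $O(n^{-1/2}+\Lambda\eta^{-2}/n)=O(n^{-1/2})$. Since $\sum_j|\dot\omega^j|\le15$, the Lipschitz constant of $f_g'$ is
\[
O\Big(\frac1G+\frac{\sqrt T}{G}\cdot\frac{\sqrt n}{\kappa^8}\Big)=O(n^{-1/2}).
\]
Gaussian smoothing makes the gradient of $\Psi_g^j$ Lipschitz with constant $\kappa^{O(1)}$. The sums over codewords have disjoint supports, and all other sums have $\kappa^{O(1)}$ terms. Thus some $H_0=\kappa^{O(1)}$, with $H_0\ge d_0$, bounds the values, Lipschitz constants and smoothness constants of $F$ and all its pieces.

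Finally, add to $f_0$ the function
\[
\int_0^{\mathrm{dist}(X,\mathcal K)}\min\{H_0^4r,2H_0\}\,dr .
\]
It is a Moreau envelope of $2H_0\,\mathrm{dist}(\cdot,\mathcal K)$, so it is nonnegative, $2H_0$-Lipschitz and $H_0^4$-smooth. It vanishes at $0$, and its gradient is an outward normal of $\mathcal K$ at the projection $\bar X$. If $\|\nabla\widehat F(X)\|\le\theta/2$, this gradient has norm less than $2H_0$, so $\|X-\bar X\|\le2H_0^{-3}$. Then $\|\nabla F(X)-\nabla F(\bar X)\|\le\theta/2$. An outward normal has nonpositive inner product with every feasible direction, which proves the last property.
\end{proof}

\begin{theorem}[Lower bound for all algorithms]\label{main}
There are absolute constants $c,C>0$ with the following property. If $\rho\le1$ and $\zeta\ge C$, then for every $\rho$-zCDP algorithm $\mathcal A$ there is a dataset $\mathcal D$ of $m$ records, satisfying Assumption~\ref{ass}, on which
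\begin{equation}\label{mainbound}
\Ex\|\nabla L(\mathcal A(\mathcal D))\|\ge\frac{\sqrt d}{m\sqrt\rho}\,\min\Big\{d,\frac{m\sqrt\rho}{\sqrt d}\Big\}^{c}=\sigma\zeta^c .
\end{equation}
\end{theorem}
\begin{proof}
\emph{The dataset.} Choose the largest $\kappa$ with $H^3\le\zeta$. Put
\[
M=\lfloor d/d_0\rfloor,\qquad b=\big\lfloor\tfrac1{10}\sqrt{KMT/\rho}\big\rfloor .
\]
Since $KT\le d_0$, we have $1\le b\le\sigma m$, and hence $bnH^2\le m$.

Draw $M$ independent copies of the construction, so there are $MT$ instances in all. Place the copies on disjoint blocks $X_1,\dots,X_M$ of coordinates of $\R^d$, using an orthonormal basis in each. For a piece $f$ with copies $f^{(1)},\dots,f^{(M)}$, define
\[
\bar f(x)=\frac1M\sum_{h=1}^Mf^{(h)}(\sqrt M X_h).
\]
The norm of $\nabla\bar f$ is the root mean square of the norms of the $M$ gradients. So this operation preserves properties 1)--3) of Lemma~\ref{split}. Let $\bar F$ be the sum of the resulting pieces.

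For each of the $n+G$ pieces $f\ne f_0$, include $b$ copies of the record
\begin{equation}\label{rec}
\ell(x)=\frac{nH}{2C_1}\Big(\bar f+\frac bm\bar f_0\Big)\Big(\frac{x}{\sqrt nH}\Big).
\end{equation}
Fill the dataset to size $m$ with \emph{blank} records, given by \eqref{rec} with $\bar f=0$. Then
\[
L(x)=\frac{bnH}{2C_1m}\,\bar F\Big(\frac x{\sqrt nH}\Big).
\]
Lemma~\ref{split} and $bnH^2\le m$ show that Assumption~\ref{ass} holds. Suppose that, on every dataset of this form,
\begin{equation}\label{acc}
\Ex\|\nabla L(\mathcal A(\mathcal D))\|\le\frac{b\sqrt n}{2C_1m}\cdot\frac{\theta}{20}.
\end{equation}

\emph{Recovering payloads.} Undo the scalings of the output, and project each block onto $\mathcal K$. Consider a slot $i$ and a cell $x_j$ of one block. An observer who knows the true symbols of all other slots tries each payload for slot $i$ in \eqref{mis}. The observer reports a payload for which $\psi_i^j(\hat y(x_j))<1$, if one exists. There is at most one. Indeed, the inequality requires $w_i>1/2$ and a checksum error below $0.1$, while changing the payload moves the sum by at least $w_i$. By \eqref{ext}, the report is right whenever $\tilde\psi_i^j(x_j)<1$.

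By \eqref{acc} and Markov's inequality, the expected fraction of copies with gradient norm above $\theta/2$ is at most $0.1$. By Lemma~\ref{conf}, the expected fraction containing an instance that is not good is at most $Te^{-K}\le0.1$. Lemmas~\ref{mem} and~\ref{split} apply to all other copies. So the expected fraction of right reports is at least $0.7$. Fix a slot $i$ for which this holds. Let $\mathcal S$ be the event that at least half of its $MT$ payloads are reported correctly. Then $\Pr(\mathcal S)\ge0.4$.

\emph{Using privacy.} Obtain $\mathcal D'$ by replacing the $2b$ records of slot $i$ and of its group with blank ones. This dataset depends only on the graphs and the symbols of the other slots. Given that information, the $MT$ payloads of slot $i$ are independent of each other and of $\mathcal A(\mathcal D')$. The instances are independent, so Lemma~\ref{guess} and a union bound over sets of instances show that, for the output $\mathcal A(\mathcal D')$,
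\[
\Pr(\mathcal S)\le2^{MT}2^{(1-K)MT/4}\le2^{-KMT/5}.
\]
Apply the data processing inequality to the two joint laws of the instances and the output. Together with \eqref{group}, it gives
\[
4b^2\rho\ge0.4\cdot\frac{KMT}5\ln2-\ln2\ge\frac{KMT}{20}.
\]
This contradicts $4b^2\rho\le KMT/25$.

Hence \eqref{acc} fails on some dataset. By \eqref{dim}, the right side of \eqref{acc} is
\[
\Omega\big(\sigma\theta\sqrt{nTK/d_0}\big)=\Omega\big(\sigma\kappa^{1/4}/\sqrt{\log\kappa}\big).
\]
Since $\kappa\ge\frac12\zeta^{1/(3C_2)}$, the theorem follows.
\end{proof}

For comparison, we record upper bounds in the same model. The methods are known: recursive regularization~\cite{az,arora}, variance reduction~\cite{spider,arora,tran}, and the exponential mechanism~\cite{mt}.

\begin{theorem}[The price of nonconvexity]\label{upper}
Let $\sigma\le1/2$. Under Assumption~\ref{ass}, $\rho$-zCDP algorithms achieve expected gradient norm $O(\sigma\log^{3/2}(1/\sigma))$ for convex records, and
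\[
O\big(\min\{\sigma^{2/3},\ \sigma\sqrt d\log(1/\sigma)\}\big)
\]
in general. With Theorem~\ref{main}, the optimal nonconvex error for $\zeta\ge C$ therefore lies between $\sigma\zeta^c$ and $O(\sigma\zeta^{1/2}\log(1/\sigma))$.
\end{theorem}
\begin{proof}
For convex records, let $J=\lceil\log_2\sigma^{-2}\rceil$, $\lambda_t=2^t\sigma^2$ and $x_0=0$. For $t=0,\dots,J$, let $x_t^*$ minimize $L(x)+\sum_{l\le t}\frac{\lambda_l}2\|x-x_l\|^2$. Its sensitivity is at most $2/(m\lambda_t)$. Release $x_{t+1}$ by adding noise of size $\sigma\sqrt{2(J+1)}/\lambda_t$ to $x_t^*$. The total budget is $\rho$. Put $e_0=\|x_0^*\|\le\sqrt2/\sigma$ and $e_t=\|x_t-x_{t-1}^*\|$. Strong convexity gives $\|x_t^*-x_{t-1}^*\|\le e_t$, so $\|x_J^*-x_t\|\le2\sum_{l=t}^Je_l$. The optimality of $x_J^*$ and smoothness now give $\|\nabla L(x_{J+1})\|\le4\sum_{t=0}^{J+1}\lambda_te_t$. Its expectation is $O(\sigma J^{3/2})$.

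In general, let $r=\lfloor(2\sigma)^{-2/3}\rfloor$, and take $r^2$ steps of length $1/r$ against a gradient estimate. Every $r$ steps, release the gradient with noise of size $1/r$. At the other steps, update the estimate by the change in the gradient, with noise of size $r^{-3/2}$. The budget is at most $4dr^3/m^2\le\rho$, and each estimate has expected error at most $\sqrt2/r$. By the descent inequality, a random iterate has expected gradient norm at most $(1+2\sqrt2+1/2)/r$.

Finally, a minimizer of $L(x)+\sigma^2\|x\|^2$ has $\|x\|\le1/\sigma$ and $\|\nabla L(x)\|\le2\sigma$. This ball has a $\sigma$-net of size $(3/\sigma^2)^d$. Run the exponential mechanism on the net with $\epsilon=\sqrt{2\rho}$ and score $-\|\nabla L\|$, whose sensitivity is $2/m$. The expected gradient norm is $O(\sigma\sqrt d\log(1/\sigma))$.
\end{proof}

\section{Convergence Limits with Personalized and Adaptive Impact Factors}
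Theorem~\ref{main} already covers every rule for weighting the clients during training, since it places no restriction on the algorithm. We now let the impact factors change the objective itself. We also allow personalized budgets, where changing a record of client $i$ is subject to the zCDP bound with parameter $\rho_i\le1$.

\begin{theorem}[General impact factors]\label{adaptive}
The constants $c,C$ of Theorem~\ref{main} can be chosen so that the following statements also hold.
\begin{enumerate}
\item Fix the impact factors and budgets, and a nonempty set $I$ of clients with positive impact factors. Put
\[
m_I=\sum_{i\in I}m_i,\quad \pi_I=\min_{i\in I}\frac{p_i}{m_i},\quad \rho_I=\max_{i\in I}\rho_i,
\]
and $\zeta_I=\min\{d,m_I\sqrt{\rho_I/d}\}$. If $\zeta_I\ge C$, then every private algorithm has, on some dataset satisfying Assumption~\ref{ass},
\[
\Ex\|\nabla L\|\ge\pi_I\sqrt{d/\rho_I}\;\zeta_I^{\,c}.
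\]
\item Suppose that $\zeta\ge C$, that $N\le d^{1/4}$, and that every client has $m/N$ records and budget $\rho$. Then \eqref{mainbound} holds on a dataset in which all clients have the same local loss. In particular, it holds even if the algorithm chooses, from the data, the impact factors that define $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
For 1), take any $m_I$ records satisfying Assumption~\ref{ass}, with average $L'$, and distribute them among the clients in $I$. Multiply those of client $i$ by $\pi_Im_i/p_i\le1$, and give all other clients zero losses. Then $L=\pi_Im_IL'$ with $\pi_Im_I\le1$, so Assumption~\ref{ass} is preserved. The algorithm is $\rho_I$-zCDP in the original records, and Theorem~\ref{main} applies.

For 2), the proof of Theorem~\ref{main} has $d_0\le d^{1/3}$. So $M\ge d^{2/3}/2$ and $b\ge d^{1/4}\ge N$. Round $b$ down to a multiple of $N$, which loses at most a factor of two. Each kind of record, including the blank one, can now be divided equally among the clients. Their local losses coincide, so $L$ does not depend on the impact factors.
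\end{proof}

By the second statement, assuming that the clients' gradients are close to each other, as in~\cite{wei,talaei}, does not restore the convex rate either.

\section{Conclusion}
We proved that, under zCDP, finding a stationary point of a smooth nonconvex loss is polynomially harder than finding one of a convex loss. The gap comes from what the final model must reveal. It cannot be removed by trusting the server, hiding the iterates, spending more computation, or adapting the impact factors. Two questions remain: the exact exponent in \eqref{mainbound}, and whether such a gap holds for $(\epsilon,\delta)$-DP at polynomial sample sizes with inverse-polynomial $\delta$.

\begin{thebibliography}{99}
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
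\bibitem{dwork} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{TCC}, 2006.
\bibitem{bun} M.~Bun and T.~Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
\bibitem{gboard} Z.~Xu \emph{et al.}, ``Federated learning of Gboard language models with differential privacy,'' in \emph{ACL (Industry Track)}, 2023.
\bibitem{wei} K.~Wei \emph{et al.}, ``Federated learning with differential privacy: Algorithms and performance analysis,'' \emph{IEEE Trans. Inf. Forensics Secur.}, vol.~15, 2020.
\bibitem{talaei} M.~Talaei and I.~Izadi, ``Enhancing federated learning with adaptive differential privacy and priority-based aggregation,'' arXiv:2406.18491, 2024.
\bibitem{bst} R.~Bassily, A.~Smith, and A.~Thakurta, ``Private empirical risk minimization: Efficient algorithms and tight error bounds,'' in \emph{FOCS}, 2014.
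\bibitem{arora} R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{ICML}, 2023.
\bibitem{lr} A.~Lowy and M.~Razaviyayn, ``Private federated learning without a trusted server: Optimal algorithms for convex losses,'' in \emph{ICLR}, 2023.
\bibitem{gao} C.~Gao, A.~Lowy, X.~Zhou, and S.~J. Wright, ``Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses,'' in \emph{ICML}, 2024.
\bibitem{tran} H.~Tran and A.~Cutkosky, ``Momentum aggregation for private non-convex ERM,'' in \emph{NeurIPS}, 2022.
\bibitem{lgr} A.~Lowy, A.~Ghafelebashi, and M.~Razaviyayn, ``Private non-convex federated learning without a trusted server,'' in \emph{AISTATS}, 2023.
\bibitem{murata} T.~Murata and T.~Suzuki, ``DIFF2: Differential private optimization via gradient differences for nonconvex distributed learning,'' in \emph{ICML}, 2023.
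\bibitem{xu} D.~Xu \emph{et al.}, ``Differentially private non-convex distributionally robust optimization,'' arXiv:2602.16155, 2026.
\bibitem{luw} A.~Lowy, J.~Ullman, and S.~J. Wright, ``How to make the gradients small privately: Improved rates for differentially private non-convex optimization,'' in \emph{ICML}, 2024.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, vol.~199, 2023.
\bibitem{vavasis} S.~A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM J. Optim.}, vol.~3, 1993.
\bibitem{hy} P.~Hub\'a\v{c}ek and E.~Yogev, ``Hardness of continuous local search: Query complexity and cryptographic lower bounds,'' in \emph{SODA}, 2017.
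\bibitem{gm} G.~R. Grimmett and C.~J.~H. McDiarmid, ``On colouring random graphs,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~77, 1975.
\bibitem{rr} A.~Rahimi and B.~Recht, ``Random features for large-scale kernel machines,'' in \emph{NIPS}, 2007.
\bibitem{bh} M.~R. Bridson and A.~Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\bibitem{ls} U.~Lang and V.~Schroeder, ``Kirszbraun's theorem and metric spaces of bounded curvature,'' \emph{Geom. Funct. Anal.}, vol.~7, 1997.
\bibitem{az} Z.~Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' in \emph{NeurIPS}, 2018.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{mt} F.~McSherry and K.~Talwar, ``Mechanism design via differential privacy,'' in \emph{FOCS}, 2007.
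\end{thebibliography}

\end{document}
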